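# The Limits of Predicate Invention in Lifted Action Models: A Dichotomy for Homomorphism-Closed Preconditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms learn lifted STRIPS+ models by inventing the predicates and action arguments that the traces do not show. Their guarantees assume that such a model exists. We determine when this assumption is safe for preconditions that use a condition Q closed under homomorphisms, as is every condition defined by Datalog axioms without negation or inequality. A model takes one step per action, but may use any predicates, any implicit arguments, polynomially many extra objects, and any translation of the initial state.

For the simple fragment of STRIPS+ that current learners target, there are only two cases. If Q is a hierarchical union of conjunctive queries (UCQ), every STRIPS domain that uses Q has an exact model, which can be learned from initial states and positive action traces. For every other Q, the domain whose actions add atoms, delete atoms, and test Q has distributions of traces on which no model is asymptotically better than guessing. In full STRIPS+, positive occurrences of Q can always be compiled away exactly when Q is a UCQ, and negative ones exactly when it is a hierarchical UCQ. No complexity assumptions are used.

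## 1 Introduction

Lifted action models can now be learned from very little information. SIFT invents the predicates of a STRIPS domain from action traces (Gösgens, Jansen, and Geffner 2025). SYNTH uses observed states to recover action arguments that are left implicit in the language STRIPS+ (Jansen, Gösgens, and Geffner 2025). SIFT+ and SYNTH+ alternate the two steps, so that new predicates define new arguments and new arguments define new predicates (Gösgens, Jansen, and Geffner 2026). The aim of this work is a lifted alternative to model-based reinforcement learning.

A reinforcement learner, however, is not promised that its environment was written in STRIPS+. An action may require that a room be reachable, or that no pending order need a product. Such conditions are normally expressed with axioms or quantifiers. This need not be an obstacle, as a learner that invents predicates could maintain whatever information makes the condition easy to check. The question is how far invention can go. Where no STRIPS+ model exists, no amount of information in the training traces will produce one.

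We answer the question for all conditions Q that are closed under homomorphisms. Models must take one step per action and use polynomially many objects, and their vocabulary is unrestricted. In the table, "yes" means that every STRIPS domain using the literal has a model. "No" means that there is no model of the *test domain*, where atoms can be freely added and deleted and one action tests the literal.

| Condition Q | Simple STRIPS+, Q or ¬Q | Full STRIPS+, Q | Full STRIPS+, ¬Q |
|---|---|---|---|
| Hierarchical UCQ | yes | yes | yes |
| Any other UCQ | no | yes | no |
| Not a UCQ | no | no | no |

The first column of answers is also a dichotomy for learning. In the first row, one learner finds a model with a number of mistakes that does not depend on the number of objects. In the other rows, there are balanced tests on which every candidate model is asymptotically at chance. The last row contains every Datalog condition whose recursion cannot be unfolded to a fixed depth.

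After a preview, related work, and background, we construct the models and develop the two tools behind the lower bounds. The main theorems and some examples follow.

## 2 Preview

Consider an action that requires

$$\neg\exists r,o\;[\mathit{locked}(r)\wedge \mathit{in}(o,r)]. \tag{1}$$

A model can invent a counter for the packages in each room, and another for the locked rooms that are not empty. Each action changes a few counters, and their old and new values are implicit arguments. So (1) has a STRIPS+ model. Compare

$$\neg\exists o\;[\mathit{includes}(o,p)\wedge \mathit{waiting}(o)], \tag{2}$$

which is the kind of condition that guards production in Openstacks, and

$$\mathit{reach}(x,y), \tag{3}$$

the transitive closure of a relation *door*. The obvious counters fail in both cases, because one action may affect many of them. We have to exclude all the less obvious encodings as well.

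For (3), arrange rooms in a tree of depth h and open doors at random, deepest level first. Then connect one leaf to an exit. The exit is reachable from the root exactly when all h doors on the branch are open. We show that if the tree is wide enough, almost all of these histories can be grouped into *cubes*, within which each invented atom depends on at most one of the h doors. An action schema inspects a fixed number of atoms, so it overlooks most of the doors.

The other half of the argument shows that such trees are present in every homomorphism-closed condition that is not a hierarchical UCQ.

## 3 Related Work

**Learning action models.** Besides the algorithms above, lifted models have been learned from labeled state graphs (Bonet and Geffner 2020) and by differentiable methods (Reiter, Gebler, and Geffner 2026). Our lower bounds concern the output language, so they do not depend on the learning method. Our learner uses standard elimination of preconditions (Valiant 1984; Juba, Le, and Stern 2021), together with an enumeration of candidate effects as in SIFT.

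**Compilations.** Nebel (2000) and Thiébaux, Hoffmann, and Nebel (2005) show that general preconditions and axioms add expressive power to planning languages. These results compare whole languages. We classify the individual conditions, and allow unlimited computation in translating an instance.

**Dynamic query evaluation.** Berkholz, Keppeler, and Schweikardt (2018) define the class that we call hierarchical, under the name *t-hierarchical*. They show that these UCQs can be tested with constant update time. For the other UCQs they prove polynomial lower bounds, conditional on the OMv conjecture. Our Lemma 5 is their algorithm, and Lemma 7 adapts their use of cores. Our bounds are quantitatively weaker, but they are unconditional and extend to recursive conditions. Amarilli and Ceylan (2022) classify homomorphism-closed queries of arity two for a different task, probabilistic evaluation.

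**Data structure lower bounds.** Ordering updates in epochs of decreasing size is the chronogram method of Fredman and Saks (1989). Our tree tests are forms of the marked ancestor problem (Alstrup, Husfeldt, and Rauhe 1998). Much sharper time bounds are known for particular problems, including connectivity (Pătraşcu and Demaine 2006; Ko 2026). The new ingredients here are Lemma 9, which finds marked ancestors in every closed condition that is not a UCQ, and the cube form of the chronogram in Lemma 12. Gluing structures over a fixed set of objects, as in Lemma 9, is a device also used by Rossman (2008).

## 4 Background

### 4.1 STRIPS+

A state is a finite set of ground atoms. A STRIPS+ schema a(x) has a precondition that is a conjunction of literals over explicit arguments x, implicit arguments z, and existential variables y. Its effects use only x and z. The implicit arguments must be *determined*: in a reachable state, satisfying groundings that agree on x must agree on z.

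A y variable that occurs only once is a *wildcard*. With a wildcard y, the literal p(x,y) says that some atom matches, and ¬p(x,y) says that none does. A domain is *simple* if all its y variables are wildcards. It is *stratified* if the z variables can be determined one at a time, and *well-formed* if every effect changes its atom. SYNTH and SYNTH+ target domains with all three properties. Our lower bounds do not assume the last two.

### 4.2 Conditions

Fix a finite set of predicates of arity at most r. A *homomorphism* from a state A to a state B is a map on objects that sends each atom of A to an atom of B. A k-ary *condition* Q is a set of pairs (A,o), where A is a state and o is a k-tuple of objects. We say that Q(o) holds in A when (A,o) ∈ Q.

The condition is *closed* if, whenever Q(o) holds in A and g is a homomorphism from A to B, Q(g(o)) holds in B. Conditions defined by Datalog without negation or inequality are closed, with any constants treated as arguments.

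A pair (A,o) defines a *conjunctive query*, which holds for (B,o′) if some homomorphism from A to B sends o to o′. The objects in o are its *free* variables, and the other objects of A are *quantified*. A *UCQ* is a finite union of conjunctive queries. We write at(v) for the set of atoms of A that contain v.

**Definition 1 (Hierarchical).** A conjunctive query is *hierarchical* if, for every quantified v and every u that shares an atom with v, either at(v) ⊆ at(u), or u is quantified and at(u) ⊆ at(v). A condition is a *hierarchical UCQ* if it equals a finite union of such queries.

### 4.3 Traces and Models

A *domain with conditions* is a STRIPS domain with negation whose preconditions may also contain literals Q(t) and ¬Q(t), for tuples t of action arguments. An action trace is *positive* in an instance if it is applicable from the initial state, and *negative* otherwise.

**Definition 2 (Encoding and Model).** An *encoding* of a domain D consists of a STRIPS+ domain with the same action names and explicit arities, and a map from instances I of D to instances I′ of that domain. If I has n objects, I′ contains these objects and has $n^{O(1)}$ objects in all. The encoding *accepts* a trace over the objects of I if the trace is applicable in I′. It is a *model* of D if, for every I, it accepts exactly the positive traces.

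The map from I to I′ need not be computable, and it need not treat objects symmetrically. The invented predicates may depend on the whole history. The instance I′ is fixed before the trace is given, as it must be if the model is used for planning.

**Definition 3 (Test Domain).** For L ∈ {Q, ¬Q}, the domain D(L) has, for each predicate p, an action that adds a false atom p(x) and an action that deletes a true atom p(x). It also has an action test(x) with precondition L(x) and no effects.

Test domains are well-formed and strongly connected.

## 5 Counters: What Can Be Invented

Implicit arguments let one action carry out a short computation. Let W be a finite set of words that includes the objects of an instance, and let a memory map W to W. A *program* for a(x) is a fixed list of instructions of four kinds:

- compute a function of a fixed number of earlier values;
- read the memory at a computed address;
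- write a computed value to a computed address;
- require that a computed value be 1.

The functions may depend on the instance. The action is applicable if all the requirements hold.

**Lemma 4 (Programs).** Any finite set of programs is implemented by a simple, stratified, well-formed STRIPS+ domain whose instances have O(|W|) objects.

*Proof.* First move all writes to the end. A read that followed some writes becomes a read of the old memory, followed by a function that compares its address with the pending ones. If a write is superseded by a later write to the same address, another function redirects it to a spare address reserved for that instruction. The written addresses are now distinct.

Represent each function by a static predicate holding its graph, and each requirement by a static unary atom. Another static predicate restricts x to the original objects. Add an object for each pair consisting of a word and a bit. The only fluent is mem(u,w), which holds for exactly one such pair w at each address u.

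A read uses the precondition mem(u,z) and a static projection. A write of u′ to u uses the preconditions mem(u,z) and G(z,u′,z′). The static predicate G makes z′ the pair whose word is u′ and whose bit is opposite to that of z. The write deletes mem(u,z) and adds mem(u,z′).

Every implicit argument is fixed by one atom, given the earlier arguments. The bit ensures that every effect changes its atom. ∎

**Lemma 5 (Counters; after Berkholz et al. 2018).** A hierarchical UCQ can be maintained by programs under additions and deletions of atoms, and evaluated by a program, with $|W|=n^{O(1)}$. For fixed predicates and k, there are finitely many k-ary hierarchical UCQs, and they can be listed.

*Proof.* Consider one conjunctive query, and let V initially be its free variables. Split its atoms into components by linking atoms that share a variable outside V.

If a component C has variables outside V, choose such a variable v with at(v) maximal. Then v occurs in all atoms of C. Otherwise some variable outside V would link at(v) to another atom, and by Definition 1 its set of atoms would strictly contain at(v). Thus

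$$C=\exists v\,(C_1\wedge\dots\wedge C_j),$$

where the $C_i$ are the components of C for V ∪ {v}. Continue recursively. Every variable of the current V that occurs in C occurs in all atoms of C. This holds for free variables by Definition 1, and for the others by their choice.

For each such C and each assignment to its V-variables, store the number of values of v that satisfy all the $C_i$. The query is evaluated from its outermost counters and atoms, together with equality tests on its arguments.

Give each atom of the query its own copy of its relation, and update the copies one at a time. A changed ground atom that matches the query atom fixes v and the V-variables of every enclosing component. Hence it affects at most one counter per component, and these can be updated from the inside out. A conditional write is simulated by writing back the old value.

Finally, the nesting depth is at most r, because an atom contains all the variables chosen above it. By induction on the depth, only finitely many formulas remain after repeated conjuncts and disjuncts are removed. ∎

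## 6 Ladders: Trees Inside Conditions

A *tree of depth h* is a finite rooted tree with all leaves at depth h. The *branch* of a leaf consists of its h non-root ancestors, including the leaf itself.

**Definition 6 (Tree Test).** Let θ be AND or OR. A condition Q has a *θ-test of depth h* if there is a constant K such that every tree T of depth h has the following, over at most K|T| objects:

- a state B, and distinct atoms $e_v\notin B$ for the non-root nodes v;
- for each leaf ℓ, a tuple $o_\ell$ and a set $E_\ell$ containing at most one further atom.

For every set U of non-root nodes, $Q(o_\ell)$ must hold in $B\cup\{e_v:v\in U\}\cup E_\ell$ exactly when $\theta(b_1,\dots,b_h)=1$. Here $b_i$ indicates whether the i-th node on the branch of ℓ is in U.

### 6.1 Conditions That Are UCQs

**Lemma 7.** A UCQ that is not a hierarchical UCQ has OR-tests of every depth.

*Proof.* Represent Q with the least total number of disjuncts and atoms. Then no disjunct maps homomorphically to another. Every homomorphism from a disjunct to itself is onto its atoms, and is therefore an automorphism.

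Some disjunct (A,o) violates Definition 1. It has a quantified v and a variable u, an atom β containing both, and an atom γ containing v but not u. Moreover, either u is free or some atom α contains u but not v.

For each leaf ℓ and each node w on its branch, take a copy of A with u renamed $u_\ell$, v renamed $v_w$, and the other objects unchanged. Let $e_w$ be the copy of γ. If u is free, let $o_\ell$ be the copy of o and let $E_\ell$ be empty. Otherwise let $o_\ell=o$ and let $E_\ell$ contain the copy of α. Let B be the union of all the copies of A, less the atoms $e_w$ and the sets $E_\ell$.

If U meets the branch of ℓ, a whole copy of A is present, so $Q(o_\ell)$ holds.

Conversely, suppose that g maps a disjunct into the state and its tuple to $o_\ell$. The map π that erases subscripts sends the state to A and $o_\ell$ to o. So the disjunct is (A,o), and πg is an automorphism. Composing g with its inverse, we may assume that πg is the identity. Then $g(u)=u_\ell$, either because u is free or because only one copy of α is present. Write $g(v)=v_w$. The atom g(β) puts w on the branch of ℓ, and the atom g(γ) puts w in U. ∎

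### 6.2 Conditions That Are Not UCQs

The last proof does not extend to arbitrary closed conditions, since they need not have homomorphically minimal members. For example, every odd cycle is a homomorphic image of a longer one. We use an induction that either shrinks a state or builds the tree.

For a finite set S of objects, write $A\to_S B$ if there is a homomorphism that fixes S pointwise. Write $A\oplus_S B$ for the union of copies of A and B renamed apart outside S. This sum maps to a state exactly when both summands do. A class of states is *S-closed* if it is closed under $\to_S$.

**Definition 8 (Ladder).** Let 𝒞 be S-closed and let X ∈ 𝒞. An *h-ladder below X* consists of a state Z ∉ 𝒞 and a constant K with the following property. For every tree T of depth h there are a state B and distinct atoms $e_v\notin B$ for the non-root nodes, with at most K|T| atoms in all. Each $e_v$ has an object outside S. Writing $B[U]=B\cup\{e_v:v\in U\}$:

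1. $B[U]\to_S X$ for every U.
2. If U contains a branch, then B[U] ∈ 𝒞.
3. If U contains no branch, then $B[U]\to_S Z$, and hence B[U] ∉ 𝒞.

**Lemma 9 (Ladders).** There is a function f, depending only on the predicates, such that for every h, every S-closed 𝒞, and every X ∈ 𝒞, at least one of the following holds:

- there is an h-ladder below X;
- some Y ∈ 𝒞 with $Y\to_S X$ has at most f(h,|S|) atoms.

*Proof.* We use induction on h, taking f nondecreasing in its second argument. Let h = 0. If the empty state is in 𝒞, take it as Y. Otherwise Z = ∅ and B = X give a ladder, since the only branch is empty.

Let h > 0, and write ⊕ for $\oplus_S$. We maintain a state $Y\to_S X$ and a subset R ⊆ X with

$$Y\oplus R\in\mathcal C .$$

Initially Y = ∅ and R = X. As long as R has an atom e with an object outside S, let S′ consist of S and the objects of e, and put

$$R'=R\setminus\{e\},\qquad G=Y\oplus R',\qquad \mathcal C'=\{A: G\oplus(A\cup\{e\})\in\mathcal C\}.$$

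The class 𝒞′ is S′-closed. It contains R′, because G ⊕ R contains a copy of Y ⊕ R. Apply the induction hypothesis to 𝒞′ and R′.

*Case 1: some Y′ ∈ 𝒞′ with $Y'\to_{S'}R'$ has at most f(h−1,|S|+r) atoms.* Replace Y by Y ⊕ (Y′ ∪ {e}), and R by R′. The new Y maps to X. The new sum Y ⊕ R is G ⊕ (Y′ ∪ {e}), which is in 𝒞. The process continues.

*Case 2: 𝒞′ has an (h−1)-ladder below R′, with state Z′.* Put

$$Z=G\oplus(Z'\cup\{e\}).$$

This state is outside 𝒞, because Z′ is outside 𝒞′.

Given T, take for each child t of the root the state $B_t$ and the atoms $e_v$ that the smaller ladder provides for the subtree at t. The atom e is not among these, since they map to R′ by a homomorphism that fixes e. Make copies of these structures, renamed apart from each other and from G outside S. Let $e_t$ be the image of e under the renaming for t. Let B be the union of G and the copies of the $B_t$.

All the atoms $e_v$ and $e_t$ have an object outside S, so they are distinct and lie outside B. The total size is O(|T|). We check the three properties.

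1. G maps to X, and each copy, with all its optional atoms, maps to R′ ∪ {e} ⊆ X.
2. If U contains a branch through t, then B[U] contains a copy of G ⊕ (A ∪ {e}) for some A ∈ 𝒞′.
3. Suppose that U contains no branch. For t ∈ U, it contains no branch of the subtree at t, so that copy maps to Z′ ∪ {e}. For t ∉ U, the copy maps to R′, and hence into G. Thus $B[U]\to_S Z$.

So Case 2 yields an h-ladder.

If Case 2 never occurs, the process ends with all objects of R in S. Then Y is a sum of pieces with at most f(h−1,|S|+r)+1 atoms each. Keep one piece of each isomorphism type over S. The state Y ⊕ R maps to the reduced sum, which is therefore in 𝒞. It still maps to X, and its size is bounded in terms of h and |S|. ∎

**Corollary 10.** Let Q be closed and not a UCQ. For every h there is a tuple o such that the class of states satisfying Q(o) has an h-ladder, where S is the set of objects in o. Also, Q has AND-tests of every depth.

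*Proof.* Suppose that there is no such ladder for some h. By Lemma 9, every member of Q receives a homomorphism from a member with at most f(h,k) atoms. There are finitely many of these up to renaming, so Q is a UCQ, a contradiction.

For the AND-test, give each leaf ℓ one new child ℓ′ and use an (h+1)-ladder, with $E_\ell=\{e_{\ell'}\}$ and $o_\ell=o$. ∎

## 7 Cubes: What Invented Predicates Remember

### 7.1 Cells and Footprints

Fix an instance of a STRIPS+ encoding. A *cell* is an expression p(t₁,…,tⱼ) in which each tᵢ is an object or a wildcard. Its value is the number of true atoms that match it. We add one cell *fail*, initially 0. An inapplicable action sets *fail* to 1 and changes nothing else. The numbers of cells and of values are both at most some $m=n^{O(1)}$, with m ≥ 2.

A *ground action* fixes x, z, and the y variables that are not wildcards. Its *footprint* consists of the cells of its precondition literals and all cells that match one of its effect atoms. The old values on the footprint determine applicability and the new values on the footprint. No other cell changes. Footprints have at most c cells, where c ≥ 1 depends only on the STRIPS+ domain.

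### 7.2 The Cube Lemma

For an integer λ ≥ 2, let $T_\lambda$ be the tree of depth h in which each node at depth i < h has $\lambda^{2^i}$ children. Its level $V_i$ has $\lambda^{2^i-1}$ nodes. Thus each node of $V_i$ has $\lambda|V_i|$ children, and $|V_1|+\dots+|V_i|\le 2|V_i|$.

Associate an action with each non-root node. A *history of depth i* is a sequence $H=(U_i,\dots,U_1)$ with $U_t\subseteq V_t$. It executes the actions of these nodes, deepest level first, in a fixed order within each level. We write s·H for the resulting configuration of the cells, starting from s. In this subsection we use only the fact that each action changes at most c cells.

A pair (H,v), with $v\in V_i$, has *pattern* $b\in\{0,1\}^i$ if each $b_t$ indicates whether the ancestor of v at depth t is in $U_t$. Let $\nu_b$ be the uniform distribution over the pairs with pattern b.

**Definition 11 (Cube).** An *i-cube at s* consists of a node $v\in V_i$ and histories $H_b$ for $b\in\{0,1\}^i$. Each pair $(H_b,v)$ must have pattern b, and the value of each cell in $s\cdot H_b$ must depend on at most one coordinate of b.

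**Lemma 12 (Cubes).** Let $\eta=\sqrt{10c\ln(1+hm^3)/\lambda}$. For every s and every i ≤ h, there are nonnegative weights on the i-cubes at s such that:

1. the total weight is at least 1 − iη;
2. for all b, H, and v, the cubes with node v and $H_b=H$ have total weight at most $\nu_b(H,v)$.

*Proof.* For i = 0, give weight 1 to the only cube. Assume the claim for i, and put $N=\lambda|V_i|$.

*Signatures.* The *signature* of an i-cube consists of its node and its nonconstant cells, each with its coordinate and its two values. A nonconstant cell differs between the all-zero and all-one corners. Each of these corners is reached by at most $2|V_i|$ actions, so there are at most $4c|V_i|$ nonconstant cells. The number J of signatures, over all starting configurations, is therefore at most $|V_i|(1+hm^3)^{4c|V_i|}$. This gives

$$\ln(J+1)\le 5c|V_i|\ln(1+hm^3)=N\eta^2/2. \tag{4}$$

*Joining cubes.* For $U\subseteq V_{i+1}$, let $\mu_U$ be the weights that the induction hypothesis gives at s·U. Consider triples (U,C,j), where C is an i-cube at s·U and j ∈ {1,…,N} selects a child of its node. The triple has *type* 1 if that child is in U, and type 0 otherwise. Give it the weight

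$$2\cdot 2^{-|V_{i+1}|}\,N^{-1}\,\mu_U(C).$$

By the induction hypothesis, corner b of the triples of type β, prefixed by U and paired with the selected child, has weights bounded by $\nu_{(b,\beta)}$.

Two triples of opposite types with the same signature σ and the same j form an (i+1)-cube at s. Indeed, the cells listed in σ behave identically in the two halves. Every other cell is constant on each half, and so depends only on the new coordinate.

Let $a_0$ and $a_1$ be the total weights of the two types in the class (σ,j). If both are positive, give each such pair the product of its two weights divided by $\max(a_0,a_1)$. No triple is used with more than its own weight, which proves item 2. The weight retained from the class is

$$\min(a_0,a_1)=\tfrac12(a_0+a_1)-\tfrac12|a_1-a_0| .$$

Over all classes, the first terms add up to the average total weight of $\mu_U$, which is at least 1 − iη.

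*The lost weight.* Let U be uniform. Let $p_\sigma(U)$ be the weight that $\mu_U$ gives to signature σ, so that $\sum_\sigma p_\sigma(U)\le1$. Let $\chi_{\sigma,j}(U)$ be 1 if the j-th child of the node of σ is in U, and −1 otherwise. Then

$$\tfrac12(a_1-a_0)=N^{-1}\,\mathbb E\,[p_\sigma\chi_{\sigma,j}].$$

Let $\epsilon_{\sigma,j}\in\{-1,1\}$ be the sign of this number, and put $Z_\sigma=N^{-1}\sum_j\epsilon_{\sigma,j}\chi_{\sigma,j}$. The total loss is

$$\mathbb E\sum_\sigma p_\sigma Z_\sigma\le\mathbb E\max\big(0,\max_\sigma Z_\sigma\big).$$

Each $Z_\sigma$ is the mean of N independent uniform signs, so $\mathbb E\,e^{tZ_\sigma}\le e^{t^2/2N}$. By Jensen's inequality, the loss is at most ln(J+1)/t + t/2N for every t > 0. Taking t = Nη and using (4) bounds it by η. This proves item 1. ∎

## 8 Properties

### 8.1 Simple STRIPS+

An *example* is an instance, including its initial state, together with a positive action trace. The learner knows the names and arities of the base predicates and actions. It sees no later states and does not know the conditions.

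**Theorem 13 (Hierarchical Conditions).** Let D be a domain whose conditions are hierarchical UCQs. Then D has a simple, stratified, well-formed model.

Moreover, there is a learner that maintains an encoding of this kind with two guarantees. The encoding never accepts a negative trace in any instance. On any sequence of examples, it rejects at most K of them, where K depends only on the names and arities. In particular, some set of at most K examples yields a model.

*Proof.* By Lemma 5, each action has a program that evaluates its precondition and updates the atoms and counters. Lemma 4 gives the model.

For learning, a *candidate* for a predicate p is a choice of add and delete effects on p for each schema. There are finitely many candidates. The learner creates a predicate for each, with these effects and with the initial extension of p.

The precondition of each schema initially contains all hierarchical UCQs over these predicates and the arguments of the schema, together with their negations. By Lemma 5 this is a finite list. Let K be the total length of the lists. On each example, the learner simulates the effects and removes every literal that is false when its action occurs. It compiles the resulting domain as above.

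One candidate for each p has the true effects. The true preconditions, written over these candidates, appear in the lists and are never removed. Here we use that atoms are hierarchical, and that identifying free variables preserves Definition 1. By induction on length, every accepted trace is positive. Each rejected example removes a literal, so there are at most K of them. Presenting rejected examples until none is left yields a model. ∎

**Theorem 14 (All Other Closed Conditions).** Let Q be closed and not a hierarchical UCQ, and let L be Q or ¬Q. There are instances I₁, I₂, … of D(L), and a distribution over traces of each $I_h$, such that:

1. a trace is positive with probability 1/2, and otherwise only its last action is inapplicable;
2. every simple encoding classifies a trace of $I_h$ correctly with probability at most 1/2 + O(1/h).

The distributions do not depend on the encoding. The constant in the bound does.

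*Proof.* By Lemma 7 or Corollary 10, Q has a θ-test of depth h. Apply it to $T_\lambda$, and let $I_h$ have the initial state B. For fixed h, the number n of objects is polynomial in λ. We can therefore choose $\lambda\ge h^4\ln(hn)$, and then hη = O(1/h) for every fixed encoding.

The action of a node v adds $e_v$. The trace of a pair (H,ℓ) executes H, adds the atom of $E_\ell$ if there is one, and ends with test($o_\ell$).

Let b\* be the all-one pattern if θ is AND, and the all-zero pattern if θ is OR. Choose b = b\* with probability 1/2, and otherwise flip one uniformly chosen coordinate of b\*. Draw (H,ℓ) from $\nu_b$. Every single flip changes the value of θ, which proves item 1.

Now fix an encoding and an h-cube at its initial configuration. Let F(b) indicate whether the trace at corner b is accepted. A *run* consists of ground actions for the one or two steps after the history, together with prior values for their footprints, and *fail* = 0, under which they apply in sequence.

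A run specifies at most w = 2c+1 cells. By Definition 11, the corners that agree with it form a subcube with at most w fixed coordinates, or the empty set. The accepted corners are the union of these subcubes. In a simple encoding the subcubes are disjoint, since the implicit arguments, and hence the ground actions, are determined.

We claim that F differs from F(b\*) at no more than 2w neighbors of b\*. If F(b\*) = 1, only the at most w coordinates fixed by its subcube can change F.

Suppose that F(b\*) = 0 and that d neighbors are accepted. Let $C_i$ be the subcube containing the accepted neighbor in direction i. It fixes coordinate i, since it does not contain b\*, so these subcubes are distinct. For two such directions i and j, either $C_i$ fixes j or $C_j$ fixes i. Otherwise both would contain the corner obtained by flipping i and j. Hence d(d−1)/2 ≤ d(w−1), and d < 2w.

Weight the corner b\* by 1/2 and each neighbor by 1/(2h). If the encoding is wrong at b\*, its accuracy on the cube is at most 1/2. If it is right at b\*, it is right at no more than 2w neighbors. In either case the accuracy is at most 1/2 + w/h.

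By Lemma 12, the weighted cubes account for all but at most hη of each distribution $\nu_b$. The overall accuracy is thus at most 1/2 + w/h + hη. ∎

### 8.2 Full STRIPS+

Existential variables that occur several times can guess a witness. This changes the answer for positive occurrences only.

**Theorem 15 (Full STRIPS+).** Let Q be closed.

(a) Every domain whose condition literals all have the form Q(t) has a model if and only if Q is a UCQ.

(b) Every domain whose condition literals all have the form ¬Q(t) has a model if and only if Q is a hierarchical UCQ.

Whenever the criterion fails, the corresponding test domain has no model.

*Proof.* For the "if" part of (a), store the base atoms in memory and introduce y variables for the quantified variables of all disjuncts. A program without writes checks that they witness some disjunct. Compile it as in Lemma 4, making its intermediate values y variables as well. None of these variables influences an effect or an implicit argument. The "if" part of (b) is Theorem 13.

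For the converses, note that the proof of Theorem 14 uses disjointness only when F(b\*) = 0. If the traces with pattern b\* are positive, the encoding is then wrong at b\*, and that case of the claim is not needed. So the same bound holds for all encodings. This covers D(Q) with an AND-test and D(¬Q) with an OR-test.

It remains to consider D(¬Q) when Q is not a UCQ. Suppose that it has a model with footprint bound c. Put q = c+1, d = qc+1, and h = qd. Cut the non-root levels of $T_\lambda$ into q bands of d consecutive levels. Attach the first level of every band directly to the root, keep the edges within bands, and give each node on the last level of a band one new child. The result is a tree of depth d+1.

Corollary 10 supplies a tuple o, a ladder state B, and atoms $e_v$ for this tree. Take B as the initial state. For large λ we have hη < 1, so Lemma 12 gives an h-cube for $T_\lambda$. Let $v_1,\dots,v_h$ be its branch.

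Extend each history $H_b$ by the q actions that add the atoms of the new children of $v_d,v_{2d},\dots,v_{qd}$, and then by test(o). This trace is positive exactly when b has a zero in every band.

At the all-one corner, the q additions are executed by ground actions whose footprints depend on at most qc coordinates. Since d > qc, each band contains a coordinate outside this set. Choose one in each band, and let only these q coordinates vary. On this subcube the same ground actions apply. They give the successor states, since implicit arguments are determined. After the additions, each cell still depends on at most one coordinate.

Set the q chosen coordinates to zero. The trace is positive, so some ground test action applies. Its footprint has at most c < q cells. One chosen coordinate can therefore be reset to 1 without disabling it. The model then accepts a negative trace, a contradiction. ∎

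### 8.3 Data Structures

**Corollary 16.** Let Q be closed. Consider data structures with polynomially many cells of O(log n) bits, arbitrary preprocessing, and free computation between probes. Such a structure can support additions, deletions, and tests of Q with O(1) worst-case probes per operation if and only if Q is a hierarchical UCQ. This remains true if the structure is randomized and each answer need only be correct with probability 2/3.

*Proof.* Lemma 5 gives the upper bound. For the lower bound, use the distributions of Theorem 14. No operation is repeated in a trace, so by averaging we can fix the random bits of every operation and keep the accuracy at least 2/3. Each operation changes O(1) cells, so Lemma 12 applies. The accepting probe sequences of the operations after the history define disjoint subcubes with O(1) fixed coordinates. The proof of Theorem 14 then bounds the accuracy by 1/2 + O(1/h), which is a contradiction for large h. ∎

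## 9 Examples

**Rooms and orders.** The query negated in (1) is hierarchical, so every STRIPS domain extended with it can be learned as in Theorem 13. The query negated in (2) is not. Its test domain has no STRIPS+ model, although the condition has only one quantifier and two atoms.

**Recursion.** Reachability, the existence of a directed cycle, and non-3-colorability are closed and are not UCQs. Their test domains have no model, in either polarity. What matters is the condition that the axioms define. Consider the textbook program

$$\mathit{buys}(x,y)\leftarrow\mathit{likes}(x,y),\qquad \mathit{buys}(x,y)\leftarrow\mathit{trendy}(x),\ \mathit{buys}(u,y).$$

It is recursive, but it defines the hierarchical UCQ $\mathit{likes}(x,y)\vee[\mathit{trendy}(x)\wedge\exists u\,\mathit{likes}(u,y)]$.

**Blocksworld.** A hard condition can have a model in a domain that restricts how states change. In Blocksworld, *above* can be evaluated by storing the height of each block and the bottom block of its tower. Each move changes these values for one block, so Lemma 4 applies. The theorems classify the conditions that can be compiled away in every domain.

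**The assumptions.** The parity of the number of true p-atoms can be maintained with one bit and is not a UCQ, so the classification does not extend to conditions that are not closed. Some bound on objects is also needed. With one word for each state, Lemma 4 gives a model of any domain.

## 10 Conclusions

We have determined which homomorphism-closed preconditions can always be absorbed by invented predicates and implicit arguments. In the language of SYNTH+, they are exactly the hierarchical UCQs, and a finite family of counters suffices for all of them. Every other closed condition has a test domain where no encoding is asymptotically better than chance on suitable traces, whatever was observed in training.

The results are asymptotic. The hard instances are very large, and the learner of Theorem 13 enumerates too many queries to be practical. The counter models also have cyclic dependency graphs, so the completeness theorem for SYNTH+ does not cover them. We have not classified models whose hidden arguments may be chosen with knowledge of the rest of the trace.

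To handle the remaining conditions in arbitrary domains, a learner needs a richer target language. It can learn axioms. It can also learn quantified conditional effects, with which invented predicates do maintain reachability (Datta et al. 2018).

## References

- Alstrup, S.; Husfeldt, T.; and Rauhe, T. 1998. Marked ancestor problems. *FOCS*.
- Amarilli, A., and Ceylan, İ. İ. 2022. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *LMCS* 18(1). arXiv:1910.02048.
- Berkholz, C.; Keppeler, J.; and Schweikardt, N. 2018. Answering UCQs under updates and in the presence of integrity constraints. *ICDT*. arXiv:1709.10039.
- Bonet, B., and Geffner, H. 2020. Learning first-order symbolic representations for planning from the structure of the state space. *ECAI*.
- Datta, S.; Kulkarni, R.; Mukherjee, A.; Schwentick, T.; and Zeume, T. 2018. Reachability is in DynFO. *JACM* 65(5).
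- Fredman, M., and Saks, M. 1989. The cell probe complexity of dynamic data structures. *STOC*.
- Gösgens, J.; Jansen, N.; and Geffner, H. 2025. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. arXiv:2411.14995.
- Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627.
- Jansen, N.; Gösgens, J.; and Geffner, H. 2025. Learning lifted action models from traces of incomplete actions and states. arXiv:2508.21449.
- Juba, B.; Le, H. S.; and Stern, R. 2021. Safe learning of lifted action models. *KR*. arXiv:2107.04169.
- Ko, Y. K. 2026. An Ω((log n/log log n)²) cell-probe lower bound for dynamic Boolean data structures. arXiv:2603.25914.
- Nebel, B. 2000. On the compilability and expressive power of propositional planning formalisms. *JAIR* 12.
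- Pătraşcu, M., and Demaine, E. 2006. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing* 35(4).
- Reiter, J.; Gebler, J. E.; and Geffner, H. 2026. Differentiable learning of lifted action schemas for classical planning. arXiv:2605.13282.
- Rossman, B. 2008. Homomorphism preservation theorems. *JACM* 55(3).
- Thiébaux, S.; Hoffmann, J.; and Nebel, B. 2005. In defense of PDDL axioms. *Artificial Intelligence* 168.
- Valiant, L. 1984. A theory of the learnable. *CACM* 27(11).
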